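# On the Evolution of Monotone Conjunctions: Three Changes per Slot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diochnos [1] proved that Valiant's swapping algorithm evolves monotone conjunctions under every binomial distribution. From a hypothesis with at most $q=\lceil\log_{1/p}(3/\varepsilon)\rceil$ variables it needs at most $3q$ generations, and from an arbitrary hypothesis it needs $\tilde O(n)$. We give a short, self-contained proof of both statements, for the same algorithm, tolerances and sample bounds.

We view a hypothesis as $q$ slots, one of which is refilled by each mutation. Two facts then suffice: improving mutations change each slot at most three times, and a generation without a beneficial mutation ends at an accurate hypothesis. The proof needs no structure theorem for best approximations and has no exceptional values of $p$.

**Keywords:** evolvability, monotone conjunctions, swapping algorithm, local search, binomial distributions, correlation, Boolean loss

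## 1 Introduction

In Valiant's model of *evolvability* [9], a hypothesis approaches an unknown target through local mutations, and selection sees only noisy estimates of their fitness. His first positive result was that monotone conjunctions evolve under the uniform distribution $\mathcal U_n$ by adding, removing and swapping variables.

Diochnos and Turán [3] simplified the analysis of this *swapping algorithm* and obtained $O(\log(1/\varepsilon))$ generations under $\mathcal U_n$. Kanade, Valiant and Vaughan [8] treated drifting targets under $\mathcal U_n$ by showing that every inaccurate hypothesis has a noticeably better neighbor, which yields $O(1/\varepsilon^2)$ generations. Feldman showed that conjunctions are evolvable under each fixed distribution by a general simulation [4], but not distribution-independently with Boolean loss [5]. Monotone DNF is not evolvable even under $\mathcal U_n$ [6]. Diochnos extended the swapping algorithm to binomial distributions with any parameter $0<p<1$ [1], and later analyzed another mutation mechanism for $p\in(0,1/3]\cup\{1/2\}$ [2].

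This paper gives a simpler proof of the main results of [1], its Theorems 2 and 3. The only earlier proof we know is the original one. It sets the tolerance so that the sign of every addition and removal can be detected, and this leads to a study of how close $p^u$ can come to $1/2$. It then follows short, medium and long targets through up to three phases, using a structure theorem for best approximations. The values $p=2^{-1/j}$ need arguments of their own.

We do not follow the trajectory, and we let noise misclassify mutations of small effect. Lemma 2 bounds the length of *every* improving sequence, with no reference to the tolerance or the size of the target. Lemma 3 examines a *single* generation in which no mutation looks beneficial. Both are read off one small table.

Several ingredients come from earlier work. The performance formula and the observation that improving mutations never lose a target variable appear in [3, 1], and [1] reaches $3q$ by counting mutations of each type. Deducing accuracy from the absence of a much better neighbor is the idea behind the strictly beneficial neighborhoods of [8]. We add the description by slots and deficits, and with it the two lemmas that replace the analysis by phases.

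Sections 2 and 3 recall the model and the algorithm. Section 4 introduces slots, Section 5 proves convergence, and Section 6 accounts for sampling and states the two theorems. Section 7 collects some consequences.

## 2 Definition of Evolvability

Boolean functions take values in $\{-1,1\}$. Given a target $c$ and a distribution on $\{0,1\}^n$, the *performance* of a hypothesis $h$ is
$$\operatorname{Perf}(h)=\mathbb E[h(x)c(x)]=1-2\Pr[h\ne c].$$

Each hypothesis $h$ has a weighted neighborhood $N(h)$ containing $h$, and a *tolerance* $t>0$. In one *generation*, each $h'\in N(h)$ receives an estimate $\nu(h')$, the average of $h'(x)c(x)$ over a fresh random sample. A neighbor is *beneficial* if $\nu(h')-\nu(h)>t$ and *neutral* if $|\nu(h')-\nu(h)|\le t$. The next hypothesis is drawn, in proportion to weight, from the beneficial neighbors if there are any, and otherwise from the neutral ones.

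This produces a sequence $h_0,h_1,\dots$. The goal is that $\operatorname{Perf}(h_k)>1-\varepsilon$ with probability at least $1-\delta$, for every $c$ and $h_0$, using polynomially many generations and samples. See [9, 1] for the full formalism.

We call $\operatorname{Perf}(h')-\operatorname{Perf}(h)$ the *gain* of the mutation from $h$ to $h'$. A mutation is *improving* if its gain is positive. Thus "improving" refers to true values and "beneficial" to estimates.

## 3 Preliminaries

Fix $0<p<1$, $0<\varepsilon<2$ and $0<\delta<1$. Under the binomial distribution $\mathcal B_n$ the $n$ variables are independent, and each equals $1$ with probability $p$. Targets and hypotheses are monotone conjunctions, which we identify with their sets of variables. A variable is *good* if it belongs to $c$ and *bad* otherwise. Since $h$ and $c$ are both true with probability $p^{|h\cup c|}$,
$$\Pr[h\ne c]=p^{|h|}+p^{|c|}-2p^{|h\cup c|}. \tag{1}$$

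Let $q$ be any integer with $p^q\le\varepsilon/3$; in particular $q\ge1$. This covers $q=\lceil\log_{1/p}(3/\varepsilon)\rceil$, as well as the larger values that [1] sometimes takes to keep its two tolerances polynomially related. A hypothesis is *short* if it has at most $q$ variables.

### 3.1 The Swapping Algorithm

The algorithm of [1] is as follows.

- **If $|h|\le q$,** the neighbors are $h$ itself and the results of removing one variable, swapping one variable for a new one, or, provided $|h|<q$, adding one variable. Their weights will not matter. The tolerance is
$$t_\ell=(1-p)\,p^{q-1}\mu .$$
- **If $|h|>q$,** the neighbors are $h$ itself and the results of removing one variable, all with equal weight. The tolerance is $t_u=4(1-p)\,p^q$.

The value of $\mu$ in [1] is
$$\mu=\min\{2p^{q+\vartheta},A\}, \tag{2}$$
where $\vartheta=\lfloor\log_{1/p}2\rfloor$ and $A$ is the least nonzero value of $|1-2p^u|$ for $u\in\{0,\dots,n\}$. Note that all neighbors of a short hypothesis are short.

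## 4 Foundations for Evolvability

### 4.1 Slots and Deficits

For a set $g$ of variables, put $a=2(1-p)p^{|g|}$ and $U=p^{|c\setminus g|}$. By (1), for every variable $z\notin g$,
$$\operatorname{Perf}(g\cup\{z\})-\operatorname{Perf}(g)=\begin{cases}a&\text{if $z$ is good,}\\ a(1-2U)&\text{if $z$ is bad.}\end{cases} \tag{3}$$

Store a short hypothesis in $q$ *slots*, each of them empty or holding one variable, with no variable repeated. Its neighbors are exactly the results of *refilling one slot*, either with nothing or with a variable absent from the other slots.

The *deficit* of a slot is the largest gain obtainable by refilling it. The gain of a mutation therefore equals the drop in the deficit of the slot it refills. If $g$ is the set of variables in the other slots, then (3) gives the following values.

**Table 1.** The deficit of a slot, according to its content.

| | good | empty | bad |
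|---|---|---|---|
| $c\not\subseteq g$ | $0$ | $a$ | $2aU$ |
| $c\subseteq g$ | cannot occur | $0$ | $a$ |

Since $|g|\le q-1$, we always have
$$a\mu\ge 2t_\ell . \tag{4}$$

### 4.2 On Tolerance

Call the target *rare* if $p^{|c|}<p^q/2$, and *common* otherwise. Apart from $\mu>0$, the next lemma is all that we will use about $\mu$.

**Lemma 1 (Tolerance).** *If $c$ is common, then $\mu\le\min\{1,2p^{|c|}\}$. If $c$ is rare, then $\mu\le1/2$.*

*Proof.* The target is common exactly when $|c|\le q+\vartheta$. Put $y=2p^{\vartheta+1}$, so that $\mu\le y<1$. If $c$ is common, then also $\mu\le2p^{q+\vartheta}\le2p^{|c|}$. If $c$ is rare, then $n\ge\vartheta+1$, so $A\le1-y$ and $\mu\le\min\{y,1-y\}\le1/2$. ∎

## 5 Convergence

In this section all hypotheses are short and $t=t_\ell$.

**Lemma 2 (Three Changes per Slot).** *A sequence of consecutive improving mutations has length at most $3q$.*

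*Proof.* By Table 1, an improving mutation never changes a slot that holds a good variable, and never replaces one bad variable by another. In particular, $p^{|c\setminus h|}$ never decreases along the sequence. When a slot passes between empty and bad, this quantity is the $U$ of (3). The change empty → bad requires $U<1/2$ and the change bad → empty requires $U>1/2$, so the former never comes after the latter. The longest possible history of a slot is therefore
$$\text{empty}\to\text{bad}\to\text{empty}\to\text{good},$$
and there are $q$ slots. ∎

**Lemma 3 (Stalling Implies Accuracy).** *Suppose that every mutation of $h$ has gain less than $2t$, and let $h'\in N(h)$ have gain greater than $-2t$. Then $\operatorname{Perf}(h')>1-\varepsilon$.*

*Proof.* Every slot of $h$ has deficit less than $2t$, and passing to $h'$ raises the deficit of the refilled slot by less than $2t$.

Let $c$ be common. By Lemma 1, $\mu\le1$ and $\mu\le2p^{|c|}\le2U$. Hence, by (4), every nonzero entry of Table 1 is at least $2t$. So all deficits of $h$ are zero. The refilled slot then has deficit less than $2t$ in $h'$, which must also be zero, and so $\operatorname{Perf}(h')=\operatorname{Perf}(h)$. By the table, $h$ has no bad variable, and it has an empty slot only if $c\subseteq h$. Thus either $h=c$, or $h\subset c$ and $|h|=q$. In both cases (1) gives $\Pr[h'\ne c]=\Pr[h\ne c]<p^q$.

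Let $c$ be rare. Then $|c|>q$, so the first row of the table applies, and an empty slot has deficit $a\ge2t/\mu\ge4t$. Hence no slot of $h$ is empty, and neither is the refilled slot of $h'$. Thus $|h'|=q$, and $\Pr[h'\ne c]\le p^q+p^{|c|}<\tfrac32p^q$.

For either kind of target, $\operatorname{Perf}(h')>1-3p^q\ge1-\varepsilon$. ∎

**Corollary 1.** *Let $h_0$ be short and $k\ge3q$. If every estimate in the first $k$ generations has error less than $t/2$, then $\operatorname{Perf}(h_k)>1-\varepsilon$.*

*Proof.* Each estimated gain differs from the true gain by less than $t$. So a generation with a beneficial neighbor makes an improving mutation, and a generation without one satisfies the assumptions of Lemma 3.

If one of the $k$ generations is of the second kind, the performance exceeds $1-\varepsilon$ after the last such generation and only increases afterwards. Otherwise all $k$ mutations are improving. By Lemma 2, $h_k$ then has no improving mutation, and Lemma 3 applies with $h'=h=h_k$. ∎

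## 6 Complexity Analysis for Evolution

Hoeffding's inequality [7] states that the average of $s$ independent random variables with values in $[-1,1]$ differs from its expectation by $\eta$ or more with probability at most $2e^{-s\eta^2/2}$. Samples are fresh, so this applies to each estimate conditionally on the past. As in [1], $\tilde O(\cdot)$ hides polylogarithmic factors, including those in $1/\delta$, but does not hide $q$.

**Short initial hypothesis.** A short hypothesis has at most $1+n+qn\le3nq$ neighbors, so $k$ generations require at most $3nqk$ estimates. Use
$$s_\ell=\left\lceil 8\,t_\ell^{-2}\ln(12nqk/\delta)\right\rceil$$
samples for each. By a union bound, all errors are less than $t_\ell/2$ with probability at least $1-\delta/2$. (The accuracy requested in [1] is $t_\ell$. Halving it affects only the constant in the sample size, which [1] leaves unspecified.) Corollary 1 now gives the following.

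**Theorem 1 ([1, Theorem 2]).** *Let $\mathcal B_n$ have any parameter $0<p<1$, let $c$ be any monotone conjunction, and let $h_0$ be short. With probability at least $1-\delta/2$, the swapping algorithm satisfies $\operatorname{Perf}(h_{3q})>1-\varepsilon$, using $\tilde O(nq^2/t_\ell^2)$ samples in total. More generally, for each $k\ge3q$ the same guarantee holds for $h_k$, using at most $3nqk\,s_\ell$ samples.*

**Arbitrary initial hypothesis.** Let $G=3(n+\lceil\ln(4/\delta)\rceil)$. While $|h|>q$, use
$$s_u=\left\lceil32\,t_u^{-2}\ln\bigl(8G(n+1)/\delta\bigr)\right\rceil$$
samples per estimate. The first $G$ generations contain at most $G(n+1)$ such estimates. They use $\tilde O(n^2/t_u^2)$ samples, and with probability at least $1-\delta/4$ all of them have error less than $t_u/4$.

Consider a generation that starts with $|h|>q$ and whose estimates are this accurate. By (3), each removal changes the performance by at most $2(1-p)p^q=t_u/2$. So all $|h|+1\ge3$ neighbors are neutral, and one is chosen uniformly. Call such a generation *idle* if it chooses $h$. Whatever the past, a generation is idle with probability at most $1/3$.

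If all these estimates are accurate and $h_G$ is not short, then fewer than $n$ removals took place, so at least $G-n$ generations were idle. A union bound over the sets of $G-n$ generations shows that this has probability at most
$$2^G\,3^{-(G-n)}=3^n(8/27)^{G/3}\le3^{\,n-G/3}\le\delta/4 .$$
Thus, with probability at least $1-\delta/2$, a short hypothesis appears within $G$ generations. Applying Theorem 1 from the first such hypothesis gives the second result.

**Theorem 2 ([1, Theorem 3]).** *Let $\mathcal B_n$ have any parameter $0<p<1$, and let $c$ and $h_0$ be any monotone conjunctions. With probability at least $1-\delta$, the swapping algorithm reaches a hypothesis $h$ with $\operatorname{Perf}(h)>1-\varepsilon$ within $G+3q=\tilde O(n)+3q$ generations, using $\tilde O(nq^2/t_\ell^2+n^2/t_u^2)$ samples in total. If $h_0$ is not short, then $q<n$ and the number of generations is $\tilde O(n)$.*

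To have the guarantee at a generation fixed in advance, take $k=G+3q$ in the definition of $s_\ell$. The same argument then shows that $\operatorname{Perf}(h_{G+3q})>1-\varepsilon$ with probability at least $1-\delta$.

## 7 Further Remarks

**The final hypothesis.** The proof also recovers the description of the outcome given in [1, Section 6]. Assume the conditions of Corollary 1.

If $|c|\le q+\vartheta$, the hypothesis $h'$ of Lemma 3 differs from $h$ by at most an exchange of two good variables. So it consists of $\min\{q,|c|\}$ good variables and has no improving mutation. Hence $h_k$ has this form too, and in particular $h_k=c$ when $|c|\le q$.

If $|c|>q+\vartheta$, then $|h'|=q$. No removal is improving, because $U\le p^{|c|-q}<1/2$. Hence $|h_k|=q$.

**A tolerance without exceptional values.** For $1\le j\le n$, the quantity $A$ tends to $0$ as $p$ approaches $2^{-1/j}$ from either side. The sample size resulting from (2) is therefore unbounded near these points, including near the uniform distribution.

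The conclusion of Lemma 1, however, plainly holds for every $0<\mu\le p^q/2$. So both theorems remain true with any tolerance
$$0<t_\ell\le\tfrac12(1-p)\,p^{2q-1}.$$
The right-hand side is at least a quarter of the tolerance given by (2). For $q=\lceil\log_{1/p}(3/\varepsilon)\rceil$ it exceeds $p(1-p)\varepsilon^2/18$.

In particular, $p$ need not be known exactly. For $0<\alpha\le\beta<1$, the single choice $q=\lceil\log_{1/\beta}(3/\varepsilon)\rceil$ and $t_\ell=\frac12(1-\beta)\alpha^{2q-1}$ gives Theorem 1 for every real $p\in[\alpha,\beta]$. An extension of this kind to suitably narrow intervals was outlined in [1, Section 8].
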